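# A Near-Tight Trade-off Between Rounds and Downlink Side Information in Cross-Device Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a server must send, in addition to the model, to reduce the error caused by client sampling. The $n$ local objectives on $\mathbb R^d$ are $L$-smooth and lower bounded, their stochastic gradients satisfy the ABC condition, and $S$ clients are sampled per round. Bounded gradient dissimilarity is not assumed. Each sampled client receives a model and a $B$-bit message. It then makes $Q$ adaptive gradient queries, using the model only as a base point. The server is unrestricted. Let $\Delta$ and $H\ge\Delta$ bound the initial global gap and the average initial local gap, and let $G=\sqrt{LH}$. We show that the number of rounds needed to find an $\varepsilon$-stationary point is, up to a logarithmic factor,
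$$\frac{L\Delta G}{S\varepsilon^3}\,\min\left\{\frac G\varepsilon,\sqrt{\frac dB}\right\}.$$
The lower bound holds for every $Q$, provided that $\varepsilon$ is small, $B/d$ is below a universal constant, the gradient noise is nonzero, and $d/Q$ and $n$ are polynomially large in $1/\varepsilon$. The upper bound needs a polynomially large $Q$ and has an additional term $L\Delta/\varepsilon^2$, which matters only for large cohorts. In this regime, fewer than $d\varepsilon^2/G^2$ bits improve on the sampling cost of Federated Averaging by at most a logarithmic factor. Above that threshold the cost falls as $B^{-1/2}$, and one bit per coordinate gives the variance-reduced order $\varepsilon^{-3}$.

## I. Introduction

In federated learning (FL), a server and $n$ clients solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is accessed only through the stochastic gradients of client $i$. In cross-device applications, a cohort of $S\ll n$ clients takes part in each round, and clients keep no state between rounds [2]. The standard method is Federated Averaging (FedAvg) [3]. It sends the current model to the cohort and averages the results of $Q$ local gradient steps.

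Analyses of FedAvg usually assume bounded gradient dissimilarity (BGD), as in [4]. Wang, Huang, Johansson, and Pu [1], building on [5], removed this assumption under partial participation. They require only that each $f_i$ be $L$-smooth with a finite infimum $f_i^\star$, and that the noise satisfy the ABC condition [6],
$$\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le C[f_i(x)-f_i^\star]+D.\tag{2}$$
Let $\Delta_f=f(x_0)-f^\star$, $\sigma_f^\star=f^\star-\frac1n\sum_if_i^\star$, and $I_S=(n-S)/(n-1)$. Suppose that $\Delta_f\le\Delta$ and $\Delta_f+\sigma_f^\star\le H$, and put $G=\sqrt{LH}$. After $T$ rounds, the leading terms of their bound on $\min_t\mathbb E\|\nabla f(x_t)\|^2$ are of order
$$\sqrt{\frac{L\Delta(D+CH)}{SQT}}+\sqrt{\frac{L\Delta G^2I_S}{ST}}.\tag{3}$$
Local computation makes the first term small but leaves the second unchanged. Call one participation of one client a *contact*. For $S\ll n$, the second term reaches $\varepsilon^2$ after $ST\asymp L\Delta G^2/\varepsilon^4$ contacts.

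Statelessness does not force this cost. Under BGD, stateless variance-reduced methods need only $\mathcal O(\varepsilon^{-3})$ contacts [7], [8]. However, they send further $d$-dimensional vectors along with the model. It is therefore natural to ask how much of this side information is needed, and whether local computation can replace part of it.

We answer both questions for large populations in high dimension. We consider methods that attach $B$ bits to each model and whose clients use the model only as the base point of their queries (Definition 1). Under the conditions stated in Section III, the optimal number of contacts is, up to a logarithmic factor,
$$\mathcal K_B:=\frac{L\Delta G}{\varepsilon^3}\min\left\{\frac G\varepsilon,\sqrt{\frac dB}\right\},\qquad \mathcal K_0:=\frac{L\Delta G^2}{\varepsilon^4}.\tag{4}$$

The lower bound is the harder direction. A client may query its own smooth objective many times, so it can cancel a simple perturbation by finite differences or by averaging. We therefore hide a low-rank analytic signal in a stationary Gaussian random field that differs across clients. To separate the two, a client must move along a direction correlated with the signal. The server may know such a direction, but $B$ bits convey only a correlation of order $\sqrt{B/d}$. We show that adaptive queries cannot amplify this correlation enough.

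**Table I.** Contacts due to sampling for smooth nonconvex objectives. Oracle-noise and lower-order terms are omitted.

| Work | Side information | Heterogeneity assumption | Contacts |
|---|---|---|---|
| FedAvg [4] | None | BGD | $\mathcal O(\varepsilon^{-4})$ |
| FedAvg [1] | None | None | $\mathcal O(\mathcal K_0)$ |
| [7], [8] | Full vectors | BGD, Hessian similarity | $\mathcal O(\varepsilon^{-3})$ |
| **Theorem 1**$^{(a)}$ | $B$ bits | Holds even under BGD | $\tilde\Omega(\mathcal K_B)$ |
| **Theorem 2**$^{(b)}$ | $B$ bits | None | $\mathcal O(\mathcal K_B)$ |

$^{(a)}$ For small $\varepsilon$ and $B/d$, large $d/Q$ and $n$, and $D>0$. $^{(b)}$ For small $\varepsilon$, $B\le d$, and large $Q$.

### A. Related Works

FedProx [9] changes the local solver of FedAvg, and FedOpt [10] changes its server update. Neither sends side information. SCAFFOLD [11] and FedVARP [12] reduce the sampling error by storing a vector for each client, which helps when clients return. MimeMVR [7] and CE-LSGD [8] instead use recursive gradient estimators in the style of SARAH and SPIDER [13], [14]. Our algorithm combines normalized SPIDER with the one-bit Gaussian measurements of [15]. Compressed model increments are also used in [16]. The downlink lower bounds in [16], [17] concern the cost of sending the model itself through sparsifiers, whereas here the model is free.

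Carmon et al. [18] introduced randomly rotated chain constructions for stationarity. Arjevani et al. [19] proved lower bounds of order $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ under mean-squared smoothness. The first does not apply to individually smooth clients. Peng, Tang, and Jia [20] settled the individually smooth finite-sum case, and Drori and Shamir [21] proved an $\varepsilon^{-4}$ bound specific to SGD. None of these bounds depends on side information.

From [19], [20] we take the idea of trading the length of a stage against the number of stages. Controlling the overlap of adaptive queries with a planted subspace through truncated likelihood ratios is due to Simchowitz, El Alaoui, and Recht [22], who treated spiked Wigner matrices. We adapt this idea to nonlinear signals, using the description of the Gaussian kernel space in [23].

### B. Main Contribution

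We make three contributions.

First, we prove that $B$-bit methods need $\tilde\Omega(\mathcal K_B)$ contacts when $\varepsilon$ and $B/d$ are small, $D>0$, and $d/Q$ and $n$ are large (Theorem 1). The server has unlimited memory and sees every local gradient. No linear-span or zero-respecting condition is imposed.

Second, we give a stateless method that uses $\mathcal O(L\Delta/\varepsilon^2+\mathcal K_B/S)$ rounds for small $\varepsilon$ and large $Q$ (Theorem 2). It works under the ABC condition without BGD, for every $d$, $n$, and $B\le d$.

Third, where both theorems apply, they locate a threshold at $B\asymp d\varepsilon^2/G^2$ and show that every exponent between $\varepsilon^{-3}$ and $\varepsilon^{-4}$ is optimal for some message length (Corollary 1). To our knowledge, neither bound was previously known as a function of $B$.

## II. Methods with Side Information: Algorithm and Preliminary Analysis

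This section defines the class of methods, presents the algorithm and the assumptions, and develops the hard instance. We take $x_0=0$. The symbol $\lesssim$ hides universal constants.

### A. The Class of Methods and the Algorithm

**Definition 1 ($B$-bit method).** All parties share a random seed that is independent of the problem. In round $t$, a cohort $\mathcal S_t$ is drawn and announced. Then the following steps occur for each $i\in\mathcal S_t$.

1. The server chooses a model $x\in\mathbb R^d$ and a message in $\{0,1\}^B$. Both may depend on $i$, the seed, the cohorts so far, and all replies from earlier rounds.
2. The client queries stochastic gradients at $x+v_1,\dots,x+v_Q$. The displacement $v_q$ is a measurable function of $i$, the seed, the cohorts so far, the message, and the first $q-1$ gradients of this contact.
3. The client returns all $Q$ gradients.

After $T$ rounds, the server outputs a point $\hat x$. The models, the query points, and $\hat x$ are the *visited points*.

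The essential restriction is that displacements do not depend directly on the coordinates of $x$. Some such restriction is needed for $B$ to have a meaning, since a real vector can carry a second vector in its low-order digits. Local SGD, momentum, Adam, clipping, and proximal steps centered at $x$ satisfy it with $B=0$, under any server optimizer. Explicit weight decay and function-value queries are not covered.

Our algorithm moves only along directions that it can describe in $B$ bits. To encode a unit vector $e$, take fresh vectors $Z_1,\dots,Z_B\sim\mathcal N(0,I_d)$ from the seed and send the signs of $\langle Z_l,e\rangle$. The resulting *code* is
$$c=\frac{\sqrt{\pi/2}}{B}\sum_{l=1}^B\operatorname{sign}(\langle Z_l,e\rangle)Z_l.$$
The summands are independent, with mean $\sqrt{2/\pi}\,e$ and second moment $d$. Hence
$$\mathbb Ec=e,\qquad \mathbb E\|c-e\|^2\le\chi:=\frac{\pi d}{2B}.\tag{5}$$

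**Algorithm 1 (variance reduction along coded steps).** The inputs are a stepsize $\gamma$, integers $I,R\ge1$, and a divisor $J$ of $S$. For $k=0,\dots,I-1$:

1. If $R$ divides $k$, spend $R$ rounds querying at $x_k$, and reset $g_k$ to the average of the $RSQ$ gradients.
2. Draw independent codes $c_1,\dots,c_J$ of $g_k/\|g_k\|$, using a fixed unit vector if $g_k=0$. Set $y_0=x_k$, $y_j=y_{j-1}-\gamma c_j/J$, and $x_{k+1}=y_J$.
3. Draw one cohort and split it uniformly at random into $J$ equal groups. Send group $j$ the model $y_{j-1}$ and the bits of $c_j$.
4. Each client in group $j$ averages $\lfloor Q/2\rfloor$ gradients at $y_j$ and subtracts the corresponding average at $y_{j-1}$. Set $g_{k+1}$ to $g_k$ plus $J/S$ times the sum of these differences.

The output is chosen uniformly from $x_0,\dots,x_{I-1}$.

The server needs only the sum of the replies in each round. When $J=1$, the whole cohort receives the same model and message.

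### B. Assumptions

We use the setting of [1], with explicit bounds on the initial gaps.

**Assumption 1.** Each $f_i$ is $L$-smooth and lower bounded. For some $0<\Delta\le H$,
$$f(0)-f^\star\le\Delta,\qquad V(0)\le H,\qquad\text{where }V(x):=\frac1n\sum_{i=1}^n[f_i(x)-f_i^\star].$$

**Assumption 2.** Each query uses a fresh independent sample and returns an unbiased gradient satisfying (2).

**Assumption 3.** We have $n\ge2$. The cohorts are independent uniform $S$-subsets of $[n]$, independent of the seed and the samples.

Note that $V=f-f^\star+\sigma_f^\star$. A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$. Consequently,
$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le2LV(x),\qquad V(y)\le2V(x)+L\|y-x\|^2.\tag{6}$$

### C. The Hard Instance

We construct the instance at unit scale. Its parameters are a number of stages $N$, a width $\tau\ge1$, an amplitude $A>0$, and a frequency $\omega_0\in(0,1/2]$.

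Let $m=\lceil d/2\rceil$ and $m'=\lfloor(d-m)/N\rfloor$, and assume that $m\ge32N$. Write $x=(w,z^1,\dots,z^N)$ with $w\in\mathbb R^m$ and $z^k\in\mathbb R^{m'}$. Any remaining coordinates are unused.

Let $U=[W,\Theta]$ be a uniformly random $m\times2N$ matrix with orthonormal columns, and let $\theta_1,\dots,\theta_N$ be the columns of $\Theta$. Independently, draw $\eta_1,\dots,\eta_N$ i.i.d. and uniformly from the sphere of radius $4$ in $\mathbb R^{m'}$. Put $r_k=\|z^k-\eta_k\|$. Stage $k$ is *complete* at $x$ if $r_k\le1$.

**The signal.** For $p,q\in\mathbb R^N$, define
$$P(p,q)=\langle p,q\rangle e^{-(\|p\|^2+\|q\|^2)/2},\qquad s(w)=e^{-\|w\|^2/(2\tau^2)}P(U^\top w).$$
With $e_k$ the $k$th coordinate vector, direct differentiation gives
$$\nabla s(We_k)=e^{-1/2-1/(2\tau^2)}\theta_k.\tag{7}$$

**The chain.** Let $h(y)=\sqrt{1+\|y\|^2}$ and $\rho(y)=\nabla h(y)=y/h(y)$. Fix two smooth nondecreasing functions $\Gamma$ and $\Phi$ on $\mathbb R$. The function $\Gamma$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $\Phi$ is $0$ on $(-\infty,1/2]$, has slope $1$ on $[1,2]$, and is constant on $[3,\infty)$. For constants $a,b,\delta>0$, set
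$$\varphi_k=\frac\pi2(1-\Gamma(r_k)),\qquad \kappa_k(z)=\cos\varphi_k\prod_{j<k}\sin\varphi_j,\qquad \psi_k(w)=\Gamma\big(12a\langle\theta_k,\rho(w)\rangle\big),$$
$$F(w,z)=a\,h(w-W\kappa(z))+b\sum_{k=1}^N\Phi(r_k)+\delta\sum_{k=1}^Nh\big(z^k-\psi_k(w)\eta_k\big).$$
The global objective is $F-s$. If $k$ is the first incomplete stage, $F$ holds $w$ near $We_k$. By (7), the signal then moves $w$ toward $\theta_k$. This switches on $\psi_k$, which pulls $z^k$ toward $\eta_k$.

**Lemma 1.** There are universal $a,b,\delta>0$ such that, for every $U$ and $\eta$:

(i) $F\ge0$, $F(0)\lesssim N$, $\|\nabla F\|\lesssim\sqrt N$, and $\|\nabla^2F\|+|s|+\|\nabla s\|+\|\nabla^2s\|\lesssim1$.

(ii) If some stage is incomplete at $x$, then $\|\nabla(F-s)(x)\|\ge\delta/2$.

*Proof.* See Appendix A.

**The masks.** For $v\in\mathbb R^m$ and $\omega>0$, let
$$k_\omega(v)=\prod_{l=1}^m\exp\left(-\frac{1-\cos\omega v_l}{\omega^2}\right),\qquad k_0(v)=e^{-\|v\|^2/2}.$$
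Independently for $j=1,\dots,n/4$, draw $\omega_j$ uniformly from $[\omega_0,2\omega_0]$ and a centered stationary Gaussian field $X_j$ with covariance $k_{\omega_j}$. The $j$th mask is $u_j(w)=Am^{-1/2}X_j(w/\tau)$. It is periodic, which makes it globally bounded.

**Lemma 2.** With probability at least $1-e^{-m}$,
$$\sup_w\big(|u_j|+\tau\|\nabla u_j\|+\tau^2\|\nabla^2u_j\|\big)\lesssim A\sqrt{\log(m/\omega_0)}.\tag{8}$$

*Proof.* See Appendix B.

Half of the clients hold $2F$. The others are *masked* and form $n/4$ pairs, with objectives $-2s+u_j$ and $-2s-u_j$. The average is exactly $F-s$. The oracle adds independent $\mathcal N(0,\nu^2I_d)$ noise to each gradient, where $\nu>0$.

### D. Preliminary Analysis

Fix a $B$-bit method, its seed, and a sequence of cohorts in which no pair is contacted twice. Let $K=ST$, and order the contacts within each round arbitrarily. We compare three experiments.

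- The *periodic* experiment is the one just described.
- The *ideal* experiment, with law $\mathbb P$, replaces every $k_{\omega_j}$ by $k_0$.
- The *null* experiment, with law $\mathbb P_0$, is the ideal experiment with $s$ removed from the masked clients.

Given $U$, $\eta$, and fixed query points, the observations in the last two experiments are Gaussian with a common covariance $\Sigma\succeq\nu^2I$. Their means differ by a vector $\mu$, whose blocks are $-2\nabla s$ at masked queries and zero elsewhere. We call $\mu^\top\Sigma^{-1}\mu$ the *energy*. It is additive over contacts. For adaptive queries, we evaluate it at the realized points.

Lemmas 3 and 4 transfer probabilities between the experiments. Lemmas 5 and 6 bound the energy of one contact, and Lemma 7 shows that completing the chain needs large total energy.

**Lemma 3.** Fix $U$ and $\eta$. Let $\mathcal A$ be an event determined by the first $q$ observations, on which the first $q$ queries have energy at most $E$. Then
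$$\mathbb P(\mathcal A)\le\big(e^E\,\mathbb P_0(\mathcal A)\big)^{1/2}.$$
The same holds within one contact with a fixed model and message.

*Proof.* See Appendix C.

**Lemma 4.** The joint laws of $U$, $\eta$, and the observations in the periodic and ideal experiments have total variation distance $\lesssim Kd^2Q^3\omega_0A^2/(\tau\nu)^2$.

*Proof.* See Appendix D.

Consider some queries of one masked contact, and let $\Pi$ project onto the span of the $w$-parts of their displacements. We call these queries *blind* if $\|\Pi U\|_F\le1/(2\tau)$. A contact is blind if the set of all its queries is blind.

**Lemma 5.** There is a universal $c_E$ such that blind queries have total energy at most
$$\mathcal E:=c_E\,m\tau^2/A^2,$$
regardless of their number, the model, and $\nu$.

*Proof.* See Appendix E.

Blind queries reveal little about $U$, so the next query is likely to preserve blindness. The message enters the analysis only through the next bound.

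**Lemma 6.** In the ideal experiment, the probability that some masked contact is not blind is at most
$$KQ\,2^{B+NQ}\exp\left(\frac{\mathcal E}2-\frac m{128\tau^2}\right).$$

*Proof.* See Appendix F.

**Lemma 7.** Suppose there are at most $d$ visited points. In the ideal experiment, the probability that all masked contacts are blind and some visited point completes every stage is at most
$$e^{K\mathcal E/2}\big(d\,e^{-m/(576a^2)}\big)^{N/2}+Nd\,e^{-7m'/32}.$$

*Proof.* See Appendix G.

## III. Main Results

We state the lower bound first and then the matching guarantee. Recall that $G=\sqrt{LH}$ and that $\mathcal K_B$ is defined in (4).

**Theorem 1.** There is a universal $c_0\in(0,1)$ with the following property. Let $L,D,\varepsilon>0$, $C\ge0$, and $0<\Delta\le H$, and put $\Lambda=\log\big(d(1+G^2/D)\big)$. Suppose that
$$\varepsilon\le\frac{c_0L\Delta}{G\sqrt\Lambda},\qquad d\ge\max\left\{3,\frac{Q\mathcal K_0}{c_0}\right\},\qquad 0\le B\le c_0d.\tag{9}$$
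Let $n\ge16(ST)^2$ be a multiple of $4$, and suppose that
$$ST\le c_0\Lambda^{-3/2}\mathcal K_B.\tag{10}$$
Then, for every $B$-bit method, there is a problem satisfying Assumptions 1–3 on which, with probability at least $1/2$, every visited point has $\|\nabla f(x)\|\ge4\varepsilon$. In this problem, $\|\nabla f_i\|\le G$ everywhere and the oracle noise is $\mathcal N(0,(D/d)I_d)$.

*Proof.* See Appendix H.

**Theorem 2.** Let Assumptions 1–3 hold, with $0<\varepsilon\le L\Delta/G$ and $0\le B\le d$. Set $R=\lceil2^{10}G^2/(S\varepsilon^2)\rceil$, and suppose that
$$Q\ge2+2^{13}RS(D+CH)/\varepsilon^2.\tag{11}$$
Then some $B$-bit method achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ with
$$T\lesssim\frac{L\Delta}{\varepsilon^2}+\frac{\mathcal K_B}{S}.\tag{12}$$
More precisely, for $B\ge1$ and any divisor $J$ of $S$, Algorithm 1 with
$$\gamma=\frac{\varepsilon}{32L\big(1+\chi/J+\sqrt{R(1+\chi)/S}\big)},\qquad I=\left\lceil\frac{2\Delta}{\gamma\varepsilon}\right\rceil$$
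achieves this accuracy with
$$T\lesssim\frac{L\Delta}{\varepsilon^2}\left(1+\frac d{BJ}+\frac G{S\varepsilon}\sqrt{\frac dB}\right).\tag{13}$$

*Proof.* See Appendix I.

**Corollary 1.** Let $D>0$, and suppose that (9) and (11) hold. Let $n\ge16\mathcal K_B^2$ be a multiple of $4$, and let $S\le\varepsilon^2\mathcal K_B/(L\Delta)$. Let $T^\star$ be the least number of rounds in which a $B$-bit method achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on all problems satisfying Assumptions 1–3. Then
$$\Lambda^{-3/2}\,\frac{\mathcal K_B}{S}\lesssim T^\star\lesssim\frac{\mathcal K_B}{S}.$$

*Proof.* Under (10), Theorem 1 gives $\mathbb E\|\nabla f(\hat x)\|\ge2\varepsilon$ on some problem. The condition on $S$ makes the second term of (12) dominant. ∎

**Remark 1.** These conditions are compatible. Fix $L,\Delta,H,C,D,S$ and let $\varepsilon\to0$. One may take $Q\asymp\varepsilon^{-4}$ and $d,n\asymp\varepsilon^{-8}$, so that $\Lambda\asymp\log(1/\varepsilon)$. If $B\asymp d\varepsilon^{2\beta}$ with $0<\beta\le1$, then $ST^\star=\tilde\Theta(\varepsilon^{-3-\beta})$.

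**Remark 2.** For $B\le d\varepsilon^2/G^2$, we have $\mathcal K_B=\mathcal K_0$. In the regime of Theorem 1, the sampling term in (3) is therefore optimal up to a logarithmic factor, even against methods that send this many extra bits. The theorem covers all visited points, so it also applies to the best-iterate criterion of [1]. Assuming BGD with constant $G$ would not help, because the hard instance satisfies it.

**Remark 3.** At $B=d$ and $J=1$, (13) becomes $T\lesssim L\Delta/\varepsilon^2+L\Delta G/(S\varepsilon^3)$. Thus, under (11), a common broadcast with one extra bit per coordinate gives the variance-reduced rate without BGD. For smaller $B$, the choice $J=1$ attains (12) when $S\le(G/\varepsilon)\sqrt{B/d}$.

**Remark 4.** The exponent in (4) has a simple interpretation. Along a direction with correlation $\sqrt{B/d}$, crossing a feature of width $\lambda$ takes a displacement of length $\lambda\sqrt{d/B}$. Over this distance, an $L$-smooth mask can change the gradient by $G$ once $\lambda=(G/L)\sqrt{B/d}$. Gradient differences are then no more informative than single gradients. The gap allows $\Delta/(\varepsilon\lambda)$ such features, and each costs $G^2/\varepsilon^2$ contacts.

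## IV. Conclusion

For large populations in high dimension, with nonzero gradient noise and enough local queries, we have determined up to a logarithmic factor how the cost of client sampling depends on the length of the side message. The result applies to clients that use the model only as a base point. We have not removed the factor $\Lambda^{3/2}$. The lower bound also leaves open small populations, exact gradients, $B>c_0d$, and budgets that constrain only the average message length.

## Appendix: Proofs

### A. Proof of Lemma 1

**Constants.** The function $P(y)$ and its first two derivatives are bounded by a fixed polynomial in $\|y\|$ times $e^{-\|y\|^2/2}$. Since $\tau\ge1$, a universal $c_s$ bounds $|s|$, $\|\nabla s\|$, and $\|\nabla^2s\|$. Set
$$a=200(c_s+1)^2,\qquad b=\tfrac\pi2a\|\Gamma'\|_\infty+2.$$
Because $\sum_k\langle\theta_k,\rho(w)\rangle^2\le1$, all but at most $144a^2$ of the $\psi_k$ vanish near any given $w$. The first two derivatives of $\rho$ are universally bounded. Hence the Hessian and the $w$-gradient of $\sum_kh(z^k-\psi_k\eta_k)$ are universally bounded. Choose $\delta\le1/100$ so that $\delta$ times this $w$-gradient has norm at most $1/100$.

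**Part (i).** It remains to control $\kappa$. Let $\pi_k=\prod_{j<k}\sin\varphi_j$ and $\tilde\kappa=(\kappa,\pi_{N+1})\in\mathbb R^{N+1}$. Define unit vectors by $n_{N+1}=e_{N+1}$ and
$$n_k=\cos\varphi_k\,e_k+\sin\varphi_k\,n_{k+1},\qquad t_k=-\sin\varphi_k\,e_k+\cos\varphi_k\,n_{k+1}.$$
Then $\tilde\kappa=\sum_{j<k}\kappa_je_j+\pi_kn_k$, so $\partial\tilde\kappa/\partial\varphi_k=\pi_kt_k$. The $t_k$ are orthonormal, and therefore $\tilde\kappa$ is $1$-Lipschitz in $\varphi$. Applying this with $k-1$ angles shows that $\pi_k$ is also $1$-Lipschitz. It follows that
$$D^2\tilde\kappa[v,v]=-\sum_kv_k^2\pi_kn_k+2\sum_kv_k\,D\pi_k[v]\,t_k$$
has norm at most $3\|v\|^2$.

The functions $\varphi_k$ and $\Phi(r_k)$ act on separate blocks, are constant near $r_k=0$, and have bounded first and second derivatives. The chain rule gives $\|\nabla^2F\|\lesssim1$. Each of the $N+1$ blocks of $\nabla F$ is bounded, so $\|\nabla F\|\lesssim\sqrt N$. The bounds on the values of $F$ follow from its definition.

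**Part (ii).** If some $r_j\in[1,2]$, the $z^j$-gradient has norm at least $b-\frac\pi2a\|\Gamma'\|_\infty-\delta\ge1$.

Otherwise, let $k$ be the first index with $r_k>2$. Then $\kappa=e_k$ in a neighborhood of $z$. Suppose that $\|\nabla(F-s)\|<\delta/2$, and put $y=w-We_k$. The $w$-gradient gives
$$\|a\rho(y)-\nabla s(w)\|\le1/50.$$
Thus $\|\rho(y)\|\le(c_s+1)/a$, so $\|y\|\le2(c_s+1)/a\le1/2$ and $\|\nabla s(w)-\nabla s(We_k)\|\le1/100$. By (7),
$$a\langle\theta_k,\rho(y)\rangle\ge e^{-1}-0.03\ge1/3.$$
Since $\theta_k\perp We_k$, $h(y)\ge1$, and $h(w)\le2$, we obtain $\langle\theta_k,\rho(w)\rangle\ge1/(6a)$. Hence $\psi_k(w)=1$. The $z^k$-gradient then has norm $b\Phi'(r_k)+\delta r_k/\sqrt{1+r_k^2}>\delta/2$, a contradiction. ∎

### B. Proof of Lemma 2

Let $Y$ be the smooth centered Gaussian field on $\mathbb R^{2m}$ with covariance $e^{-\|y-y'\|^2/2}$. Define
$$\iota(v)=\omega^{-1}(\cos\omega v_l,\ \sin\omega v_l)_{l\le m}.$$
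Then $Y\circ\iota$ has covariance $k_\omega$. The image of $\iota$ lies in the ball of radius $\sqrt m/\omega_0$, and its first two derivatives have norm at most $1$.

Derivatives of $Y$ of order at most three along unit vectors have variance at most $15$. Consider the processes $Y(y)$, $\langle\nabla Y(y),p\rangle$, and $\nabla^2Y(y)[p,q]$, with $y$ in this ball and $\|p\|,\|q\|\le1$. Their variances are bounded, and their canonical metrics are at most a constant times the Euclidean metric. At radius $r\le4$, their metric entropies are therefore at most $6m\log(c\sqrt m/(\omega_0r))$ for a universal $c$.

Dudley's entropy bound and the Borell–TIS inequality [24] show that all three absolute suprema are $\lesssim\sqrt{m\log(m/\omega_0)}$ with probability at least $1-e^{-m}$. The chain rule gives (8). ∎

### C. Proof of Lemma 3

Each query point is a function of earlier observations. By sequential conditioning, the density of a transcript is therefore the fixed-design Gaussian density, evaluated at the points that the transcript determines.

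Let $p_j$ be this density when the signal is multiplied by $j\in\{0,1,2\}$. Completing the square gives
$$p_1^2/p_0=e^{\mu^\top\Sigma^{-1}\mu}p_2.$$
Since $p_2$ is a probability density, $\int_{\mathcal A}p_1^2/p_0\le e^E$. The Cauchy–Schwarz inequality gives the claim. ∎

### D. Proof of Lemma 4

**The kernels.** Let $\phi_\omega$ and $\phi_0$ be the one-dimensional factors of $k_\omega$ and $k_0$. We first show that, for $\omega$ uniform on $[\omega_0,2\omega_0]$,
$$\sup_{t\in\mathbb R}\ \mathbb E_\omega\max_{0\le p\le2}|\phi_\omega^{(p)}(t)-\phi_0^{(p)}(t)|\lesssim\omega_0.\tag{14}$$

Suppose that $|t|\le\pi/(2\omega_0)$. Then $\alpha(t)=(1-\cos\omega t)/\omega^2\ge2t^2/\pi^2$. The derivatives of $\alpha(t)-t^2/2$ of order at most two are $\lesssim\omega^2(1+t^4)$. The maximum in (14) is thus $\lesssim\omega^2(1+t^6)e^{-2t^2/\pi^2}\lesssim\omega_0$.

For larger $|t|$, we have $|\phi_0^{(p)}(t)|\lesssim\omega_0$. Periodicity and the same lower bound on $\alpha$ give
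$$|\phi_\omega^{(p)}(t)|\lesssim\exp\big(-\operatorname{dist}(\omega t,2\pi\mathbb Z)^2/(40\omega_0^2)\big).$$
Here $\omega t$ is uniform on an interval of length at least $\pi/2$, so its density modulo $2\pi$ is universally bounded. Integrating proves (14).

Both factors are characteristic functions of laws with second moment one, so their derivatives of order at most two are bounded by $1$. Telescoping the product in each Hessian entry gives
$$\sup_v\mathbb E_\omega\|\nabla^2k_\omega(v)-\nabla^2k_0(v)\|\lesssim m^2\omega_0.$$

**One contact.** Condition on $U$, $\eta$, and the past. Let $p,\Sigma$ and $p_\omega,\Sigma_\omega$ be the density and covariance for a masked contact in the two experiments. Put $e_\omega=\|\Sigma^{-1/2}(\Sigma_\omega-\Sigma)\Sigma^{-1/2}\|$. The covariance of the mask gradients at $w$ and $w'$ is $-\frac{A^2}{m\tau^2}\nabla^2k_\omega((w-w')/\tau)$. For any $Q$ points, therefore,
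$$\mathbb E_\omega e_\omega\lesssim Q^2m\omega_0A^2/(\tau\nu)^2.$$

Let $\zeta$ be $\Sigma^{-1/2}$ times the centered observation vector. The Gaussian density formula gives
$$(1-p_\omega/p)_+\le e_\omega(dQ+\|\zeta\|^2).$$
For $e_\omega\le1/2$, this follows by bounding $\log(p/p_\omega)$. For $e_\omega>1/2$, the right-hand side is at least one.

Under $p$, the transcript is independent of $\omega$. Moreover, $\|\zeta\|^2$ is the sum of the squared standardized innovations and has mean $dQ$. One contact thus contributes $\lesssim d^2Q^3\omega_0A^2/(\tau\nu)^2$ in total variation. Different contacts have independent masks, so coupling them in order proves the lemma. ∎

### E. Proof of Lemma 5

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_0$. We use the following description [23]. It consists of the functions $e^{-\|t\|^2/2}\mathcal R(t)$, where $\mathcal R(t)=\sum_\alpha c_\alpha t^\alpha$ is entire with real coefficients and the squared norm
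$$\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|\mathcal R(Z)|^2$$
is finite. Here $Z\in\mathbb C^m$ has independent real and imaginary parts, each distributed as $\mathcal N(0,I/2)$.

**Reduction to interpolation.** Let $w_0$ be the $w$-part of the model. Write the queried points as $w_0+\tau t_q$, so that $\Pi t_q=t_q$. Suppose that $\phi\in\mathcal H$ has the same gradient as $t\mapsto s(w_0+\tau t)$ at each $t_q$.

By stationarity, $t\mapsto X_j(w_0/\tau+t)$ has covariance $k_0$. The reproducing property bounds any linear combination of derivatives of $\phi$ by $\|\phi\|_{\mathcal H}$ times the standard deviation of the same combination for this field. For every vector $y$, it follows that
$$|\langle y,\mu\rangle|\le\frac{2\sqrt m}A\|\phi\|_{\mathcal H}\sqrt{y^\top\Sigma y}.$$
Taking $y=\Sigma^{-1}\mu$ bounds the energy by $4m\|\phi\|_{\mathcal H}^2/A^2$. It suffices to find $\phi$ with $\|\phi\|^2_{\mathcal H}\lesssim\tau^2$.

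**The interpolant.** Put $\bar w=w_0/\tau$. Then $s(w_0+\tau t)=e^{-\|t\|^2/2}\mathcal R(t)$, where
$$\mathcal R(t)=e^{-\|\bar w\|^2/2-\bar w^\top t}\,P(U^\top w_0+\tau U^\top t).$$
Let $\Pi^\perp=I-\Pi$ and define
$$\phi(t)=e^{-\|t\|^2/2}\big[\mathcal R(\Pi t)+\nabla\mathcal R(\Pi t)^\top\Pi^\perp t\big].$$
This function has the required values and gradients on the range of $\Pi$. Since $\Pi Z$ and $\Pi^\perp Z$ are independent,
$$\|\phi\|_{\mathcal H}^2=\mathbb E\big[|\mathcal R(\Pi Z)|^2+\|\Pi^\perp\nabla\mathcal R(\Pi Z)\|^2\big].\tag{15}$$

**The norm.** For $y\in\mathbb C^{2N}$, we have $|e^{-y^\top y/2}|=e^{-\|y\|^2/2+\|\operatorname{Im}y\|^2}$. The entire extension of $P$ therefore satisfies $|P(y)|+\|\nabla P(y)\|\lesssim e^{\|\operatorname{Im}y\|^2}$. With $M=\tau U^\top\Pi$, the integrand in (15) is at most a constant times
$$(\tau^2+\|\Pi^\perp\bar w\|^2)\;e^{-\|\bar w\|^2-2\langle\Pi\bar w,\operatorname{Re}Z\rangle}\;e^{2\|M\operatorname{Im}Z\|^2}.$$
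The two exponentials are independent. The first has mean $e^{-\|\Pi^\perp\bar w\|^2}$. Blindness means that $\|M\|_F^2\le1/4$, so the second has mean
$$\det(I-2M^\top M)^{-1/2}\le(1-2\|M\|_F^2)^{-1/2}\le\sqrt2.$$
Hence $\|\phi\|_{\mathcal H}^2\lesssim\tau^2$, uniformly in $w_0$. ∎

### F. Proof of Lemma 6

**A fixed subspace.** Let $\Pi$ be a fixed projector of rank at most $Q$. Write $U=Z(Z^\top Z)^{-1/2}$ for a standard Gaussian $m\times2N$ matrix $Z$. Its least singular value is below $\sqrt m-\sqrt{2N}-t$ with probability at most $e^{-t^2/2}$ [25]. It is thus at least $\sqrt m/2$, except with probability $e^{-m/32}$.

On that event, $\|\Pi U\|_F^2\le4\|\Pi Z\|_F^2/m$. Also, $\mathbb E\exp(\|\Pi Z\|_F^2/4)\le2^{NQ}$. Markov's inequality gives
$$\Pr\left(\|\Pi U\|_F>\frac1{2\tau}\right)\le2^{NQ+1}e^{-m/(64\tau^2)}.\tag{16}$$

**The null experiment.** Fix a masked contact and a message $\mathfrak m$. Its null observations come from a stationary field and independent noise. By Definition 1, the law of its displacements depends neither on the model nor on $U$.

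Let $p_{\mathfrak m}(U)$ be the probability, under this law, that the contact is not blind. By Fubini's theorem, $\mathbb E_Up_{\mathfrak m}(U)$ is at most the right-hand side of (16).

**The ideal experiment.** Condition on $U$, $\eta$, and the past, which fixes the model and the message $\mathfrak m$. For $0\le q<Q$, let $\mathcal A_q$ be the event that the first $q$ queries are blind but the first $q+1$ are not. This event is determined by the first $q$ observations.

Lemmas 3 and 5 bound its probability by $e^{\mathcal E/2}\sqrt{p_{\mathfrak m}(U)}$. The conditional probability that the contact is not blind is therefore at most
$$Qe^{\mathcal E/2}\sum_{\mathfrak m\in\{0,1\}^B}\sqrt{p_{\mathfrak m}(U)}.$$
This bound holds however the model and the message depend on $U$. Taking expectations, applying Jensen's inequality, and summing over contacts proves the lemma. ∎

### G. Proof of Lemma 7

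We use the spherical cap bound [26]: if $\theta$ is uniform on the unit sphere of $\mathbb R^p$, $\|y\|\le1$, and $t>0$, then $\Pr(\langle\theta,y\rangle\ge t)\le e^{-pt^2/2}$.

List the visited points in chronological order. Call a point a *$k$-hit* if $12a\langle\theta_k,\rho(w)\rangle\ge1$. Near any other point, $\psi_k$ vanishes. Let $\mathcal A$ be the event that there is a $k$-hit for every $k$.

**Hitting every $\theta_k$ is unlikely.** In the null experiment, observations depend on $\theta_k$ only through $\psi_k$. Condition on $W$, $\eta$, the masks, and the noise. For each tuple $(j_1,\dots,j_N)$ of positions in the list, define a modified run in which $\psi_k$ is replaced by zero before position $j_k$.

If $j_k$ is the first $k$-hit of the null run for every $k$, the two runs agree by induction. In the modified run, the point at position $j_k$ depends only on those $\theta_l$ with $j_l<j_k$.

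Reveal the $\theta_k$ in nondecreasing order of $j_k$. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $m-2N\ge m/2$. Its prescribed hit thus has conditional probability at most $e^{-m/(576a^2)}$. A union bound over the tuples gives
$$\mathbb P_0(\mathcal A)\le\big(d\,e^{-m/(576a^2)}\big)^N.$$

When all masked contacts are blind, the total energy is at most $K\mathcal E$. Apply Lemma 3 conditionally on $U$ and $\eta$, and then Jensen's inequality. This bounds $\mathbb P(\mathcal A\text{ and all masked contacts are blind})$ by the first term in the statement.

**A stage is unlikely to be completed without a hit.** Fix $k$ in the ideal experiment. Consider the run in which $\varphi_k$ and $\psi_k$ are replaced by zero and $\Phi(r_k)$ by a constant. This run is independent of $\eta_k$. Its visited points agree with the true ones up to and including the first point that is a $k$-hit or has $r_k\le3$.

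The inequality $\|z^k-\eta_k\|\le3$ forces the cosine of the angle between $z^k$ and $\eta_k$ to be at least $\sqrt7/4$. Hence the probability that there is no $k$-hit but some visited point has $r_k\le3$ is at most $de^{-7m'/32}$. Summing over $k$ gives the second term. ∎

### H. Proof of Theorem 1

We first choose a small universal $c_1$, and then choose $c_0$ small in terms of $c_1$.

**Parameters.** Since $d\ge3$, we have $\Lambda\ge1$. Since $L\Delta\le G^2$, (9) gives $\varepsilon\sqrt\Lambda\le c_0G$ and $\mathcal K_0\ge1$. Thus $d\ge1/c_0$, so $d$ may be assumed to exceed any universal constant. Set
$$\lambda=\max\left\{\frac{\varepsilon\sqrt\Lambda}{c_1^2L},\ \frac GL\sqrt{\frac B{c_1d}}\right\},\qquad\tau=\frac G{L\lambda},$$
$$N=\left\lfloor\frac{c_1\Delta}{\varepsilon\lambda}\right\rfloor,\qquad A=\frac{c_1H}{\varepsilon\lambda\sqrt\Lambda},\qquad\omega_0=e^{-7\Lambda}.$$
By (9), $\lambda\le G/L$. Hence $\tau\ge1$ and $N\ge c_1\Delta/(2\varepsilon\lambda)\ge1$. Substitution gives
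$$\frac A{\tau^2}=\frac{c_1L\lambda}{\varepsilon\sqrt\Lambda}\ge\frac1{c_1},\qquad\frac A\tau=\frac{c_1G}{\varepsilon\sqrt\Lambda},\qquad B\le\frac{2c_1m}{\tau^2},\qquad\frac{NA^2}{\tau^2}\ge\frac{c_1^5\mathcal K_B}{2\Lambda^{3/2}}.\tag{17}$$
Also, $N\le L\Delta/\varepsilon^2\le\sqrt{\mathcal K_0}$, $\tau^2N\le\mathcal K_0/\Lambda$, and $K\le\mathcal K_0$. The condition on $d$ therefore implies
$$\frac m{\tau^2}\ge\frac{NQ\Lambda}{2c_0},\qquad m'\ge\sqrt d,\qquad K(Q+1)+1\le d.\tag{18}$$
In particular, $m\ge32N$ and there are at most $d$ visited points.

**Scaling.** Replace each mask that violates (8) by zero, and denote the resulting objectives by $\hat f_i$. With $\varepsilon_1=8\varepsilon/\delta$, define
$$f_i(x)=\varepsilon_1\lambda\hat f_i(x/\lambda).$$
Add oracle noise $\mathcal N(0,(D/d)I_d)$. This satisfies Assumption 2 and corresponds to $\nu^2=D/(d\varepsilon_1^2)$ at unit scale. Rescaling preserves the class of $B$-bit methods.

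Since $\log(m/\omega_0)\le8\Lambda$, Lemma 1 and (8) give
$$\|\nabla^2f_i\|\lesssim\frac\varepsilon\lambda\left(1+\frac{A\sqrt\Lambda}{\tau^2}\right)\lesssim c_1L,\qquad\|\nabla f_i\|\lesssim\varepsilon\left(\sqrt N+\frac{A\sqrt\Lambda}\tau\right)\lesssim c_1G,$$
$$f(0)-f^\star\lesssim\varepsilon\lambda N\le c_1\Delta,\qquad f_i(0)-f_i^\star\lesssim\varepsilon\lambda(N+A\sqrt\Lambda)\lesssim c_1H.$$
For small $c_1$, every realization satisfies Assumption 1 and $\|\nabla f_i\|\le G$. By Lemma 1(ii), $\|\nabla f\|\ge4\varepsilon$ wherever some stage is incomplete.

**Probabilities.** Two given contacts belong to the same pair with probability at most $2/n$. Some pair is thus contacted twice with probability at most $K^2/n\le1/16$. Condition on the seed and on cohorts without such a repetition. There are four remaining error terms.

1. A contacted mask was replaced by zero with probability at most $Ke^{-m}\le1/d$.
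2. By (17), $A^2/(\tau\nu)^2\lesssim dG^2/D$. The distance in Lemma 4 is therefore $\lesssim d^6(G^2/D)\omega_0\le1/d$.
3. By (17), $\mathcal E\le c_Ec_1^2m/\tau^2$. Together with (17) and (18), this bounds the probability in Lemma 6 by
$$\exp\left[\left(4c_0+2c_1+c_Ec_1^2-\frac1{128}\right)\frac m{\tau^2}\right]\le\frac1d.$$
4. By (10) and (17), $K\mathcal E\le2c_Ec_0c_1^{-5}mN$. For small $c_0$, both terms in Lemma 7 are at most $1/d$.

Some visited point completes every stage with probability at most $1/16+\mathcal O(1/d)<1/2$. This probability includes the random choice of the problem, so at least one fixed problem has the stated property. ∎

### I. Proof of Theorem 2

Let $B\ge1$, and put $E_k=g_k-\nabla f(x_k)$, with $g_k$ taken after any reset.

**Descent.** The unit vector $e$ encoded at step $k$ satisfies $\langle\nabla f(x_k),e\rangle\ge\|\nabla f(x_k)\|-2\|E_k\|$. By (5),
$$L\,\mathbb E\|y_j-x_k\|^2\le L\gamma^2(1+\chi/J)\le\gamma\varepsilon/32,\qquad0\le j\le J.\tag{19}$$
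Smoothness and the unbiasedness of the codes give
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\gamma\mathbb E\|\nabla f(x_k)\|+2\gamma\mathbb E\|E_k\|+\gamma\varepsilon/64.\tag{20}$$

**Induction.** We claim that, for $0\le k<I$,
$$\mathbb EV(x_k)\le2H,\qquad\mathbb E\|E_k\|^2\le\varepsilon^2/64.\tag{21}$$
Assume this for all smaller indices. Then (20) gives $\mathbb EV(x_k)\le H+k\gamma\varepsilon/2\le H+\Delta\le2H$.

The error $E_k$ is the error at the last reset plus fewer than $R$ increments. Given the past and the codes, each increment has mean zero, since the expected differences telescope from $y_0$ to $y_J$. Their second moments therefore add.

By (2), (6), and (11), the reset error has second moment at most
$$\frac{4G^2+(D+2CH)/Q}{RS}\le\frac{2\varepsilon^2}{256}.$$

For the sampling part of an increment, let $i_1,\dots,i_S$ be an ordered sample without replacement. Let $Y_l(i)$ be vectors with $\sum_iY_l(i)=0$ for each $l$. Expanding the square gives
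$$\mathbb E\Big\|\sum_lY_l(i_l)\Big\|^2=\frac1{n-1}\sum_{l,i}\|Y_l(i)\|^2-\frac1{n(n-1)}\sum_i\Big\|\sum_lY_l(i)\Big\|^2\le\frac2n\sum_{l,i}\|Y_l(i)\|^2.$$
Apply this to the centered gradient differences, multiplied by $J/S$. Smoothness and (5) bound the second moment by $2L^2\gamma^2(1+\chi)/S$. Over $R$ steps, the total is at most $\varepsilon^2/256$.

For the oracle part, note that $\varepsilon\le G$, so $\gamma\varepsilon\le H$. At every earlier step, (6) and (19) give $\mathbb EV(y_j)\le5H$. Since $\lfloor Q/2\rfloor\ge Q/3$, the noise in one client's difference has second moment at most $30(D+CH)/Q$. The total over $R$ steps is at most $30RS(D+CH)/Q\le\varepsilon^2/256$.

Adding the three contributions proves (21).

**Accuracy and rounds.** Summing (20) yields
$$\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{\gamma I}+\frac\varepsilon2\le\varepsilon.$$
The algorithm uses at most $2I+R$ rounds. Because $\chi\ge1$ and $J\le S$,
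$$\sqrt{R(1+\chi)/S}\lesssim1+\frac\chi J+\frac{G\sqrt\chi}{S\varepsilon}.$$
The condition $\varepsilon\le L\Delta/G$ gives $L\Delta/\varepsilon^2\ge1$ and $G^2/\varepsilon^2\le L\Delta G/\varepsilon^3$. This proves (13).

If $B\ge d\varepsilon^2/G^2$, take $J=S$. Then $d/B\le(G/\varepsilon)\sqrt{d/B}$, and (13) implies (12).

Otherwise, send no messages. Reset $g_k$ at every step and move by exactly $-\gamma e$, with $\gamma=\varepsilon/(32L)$ and $I=\lceil2\Delta/(\gamma\varepsilon)\rceil$. The proofs of (20) and (21) apply with $\chi=0$ and no increments. This method uses $IR\lesssim L\Delta/\varepsilon^2+\mathcal K_0/S$ rounds, and $\mathcal K_0=\mathcal K_B$ in this range. ∎
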